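# Distribution To Real Regression For Arbitrary Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution to real regression one predicts $Y=f(P)+\epsilon$ from a set of $n$ points drawn from $P$, after training on $N$ labeled sets. Known polynomial rates restrict the mapping $f$, and often also the measure that generates $P$. We show that neither restriction is needed to match the Bayes predictor, which knows both. For the Sobolev input class of Oliva et al. [1], with smoothness $\gamma$, the minimax excess risk over all bounded mappings and all measures has order

$$\min\Big\{1,\ \Big(e^{\Theta(n^{1/(\gamma+1)})}\big/N\Big)^{\gamma/(\gamma+1)}\Big\}$$

for all $N$ and $n$. If the densities are also bounded above and below, $\gamma$ is replaced by $2\gamma$. For each fixed $n$, the rate in $N$ is therefore that of one-point sets, with no logarithmic loss. We give an estimator, fitted by a convex program, that attains the exponent $\gamma/(\gamma+1)$ and predicts in time sublinear in $N$. We also show that the exponent is independent of $n$ for general classes of densities bounded above and below.

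## 1 Introduction

Statistical procedures have traditionally been derived by hand, one model and one target at a time. Cheap simulation and large collections of data-sets offer another route. One gathers many samples for which the right answer is known, and regresses the answer on the sample. This paper determines how many examples that route requires when nothing is assumed about the quantity being learned.

We work in the distribution to real regression (DRR) model of [1, 2]. Distributions $P_i$ are drawn independently from an unknown measure $\Phi$, and one observes $\{(\mathcal X_i,Y_i)\}_{i=1}^N$, where

$$\mathcal X_i=(X_{i1},\dots,X_{in}),\qquad X_{ij}\overset{iid}{\sim}P_i,\qquad Y_i=f(P_i)+\epsilon_i .$$

The best possible prediction from a new set $\mathcal X_0$ is the Bayes predictor $f_n(\mathcal X_0)=\mathbb E[f(P_0)\mid\mathcal X_0]$. The *regret* of an estimator $\hat f$ is its excess risk,

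$$\mathbb E\big(\hat f(\mathcal X_0)-f(P_0)\big)^2-\mathbb E\big(f_n(\mathcal X_0)-f(P_0)\big)^2=\mathbb E\big(\hat f(\mathcal X_0)-f_n(\mathcal X_0)\big)^2 .$$

An estimator with small regret is, on average over $\Phi$, nearly as good as every procedure that could be designed for the task.

Oliva et al. [1] proposed that DRR can learn general statistical procedures. In their experiments it beats information criteria at choosing the order of a mixture, and beats maximum likelihood on small Dirichlet samples. Their theorem does not explain either finding. It requires $f$ to be a combination of RBF kernels, whereas the order of a mixture is not even continuous in $P$. Its bound also contains a term $n^{-\gamma/(2\gamma+1)}$ that no amount of training data removes.

We prove that the proposal holds for arbitrary mappings, and we find its price. Matching the Bayes predictor to within a small $\varepsilon$ takes, up to constant factors,

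$$N=e^{\Theta(n^{1/(\gamma+1)})}\,\varepsilon^{-(\gamma+1)/\gamma}$$

labeled sets. Although $f_n$ is a function of $n$ points, the power of $\varepsilon$ does not depend on $n$.

## 2 Related Work

The Kernel-Kernel estimator [2] has a polynomial rate when $f$ is Hölder and $\Phi$ has finite doubling dimension. The Double-Basis estimator [1] removes the condition on $\Phi$ by strengthening the one on $f$. Later rates for kernel ridge regression [3, 4] assume regularity of $f$ relative to a kernel. When infinite-dimensional inputs are observed exactly, finite smoothness gives no polynomial rate [5], while holomorphy does [6]. In our setting the sampling of $\mathcal X$ supplies all the regularity that is needed. For parametric models, [7] gives conditions under which neural estimators approach the Bayes risk.

The closest work is on mixtures of product densities. With $k$ Lipschitz components, the $L_1$ error is $(k/N)^{1/3}$ up to logarithms [8]; see [9] for an efficient bivariate method. Our mixtures may have infinitely many components. For fixed $n$ they have dominating mixed smoothness, so hyperbolic cross approximation [10] gives our Sobolev exponents up to a power of $\log N$ that grows with $n$. We remove that factor, find the dependence on $n$, and treat classes for which linear approximation is inadequate.

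Several tools are borrowed. Learning a Bayes rule through a Hellinger estimate of a mixture is standard in empirical Bayes [11]. Dyadic truncation of Taylor series is used for holomorphic maps in [12]. Bounding a mixture from below by Jensen's inequality appears for Gaussian mixtures in [13]. Convex, log-concave links come from [14], and our likelihood analysis follows [15].

## 3 Basis-Ratio Estimator

We identify a distribution on $[0,1]^l$ with its density $p$. Let $a_\alpha(p)$, $\alpha\in\mathbb Z^l$, be its coefficients in the real tensor trigonometric basis. The input class of [1] is

$$\mathcal I=\Big\{p:\ \sum_\alpha\kappa_\alpha^2a_\alpha(p)^2\le A,\ \|p\|_2^2\le A\Big\},\qquad \kappa_\alpha^2=\sum_{i=1}^l(\nu_i|\alpha_i|)^{2\gamma_i},$$

and $\gamma^{-1}=\sum_i\gamma_i^{-1}$. List the non-constant basis functions as $\varphi_1,\varphi_2,\dots$ in increasing order of $\kappa_\alpha$.

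Let $H(\varepsilon,\mathcal S,d)$ be the logarithm of the least number of closed $d$-balls of radius $\varepsilon$ that cover $\mathcal S$. Doubling the radius lets us take the centers in $\mathcal S$, and we do so whenever needed. Since $O(t^{1/\gamma})$ indices have $\kappa_\alpha\le t$, we have the standard ellipsoid bounds

$$\sum_{i>D}\langle p,\varphi_i\rangle^2\le CD^{-2\gamma}\quad(p\in\mathcal I),\qquad H(\varepsilon,\mathcal I,L_2)\le C\varepsilon^{-1/\gamma}.\tag{1}$$

Put $m=\lceil n^{1/(\gamma+1)}\rceil$ and $\eta=m^{-\gamma}$. Take an $\eta$-net $p_1,\dots,p_L\in\mathcal I$ with $L\le e^{Cm}$. By using Fejér means of an $\eta/2$-net, we may take each $p_w$ to be a trigonometric polynomial with at most $Cn^C$ terms. Define

$$r_w=(1-\eta)p_w+\eta,\qquad \bar r=\frac1L\sum_{w=1}^Lr_w^{\otimes n}.$$

The features of a set $x=(x_1,\dots,x_n)$ are Taylor coefficients of its likelihood around the $r_w$. The *level* of an index $i$ is the least $j\ge1$ with $i\le m2^j$. A monomial $z_{i_1}\cdots z_{i_k}$ whose indices have levels $j_1,\dots,j_k$ has *weight* $2^{j_1+\dots+j_k}$. For each $w$, expand

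$$\frac1{\bar r(x)}\prod_{t=1}^n\Big(r_w(x_t)+\sum_iz_i\varphi_i(x_t)\Big)\tag{2}$$

in $z$, and keep the coefficients of the monomials of weight at most $T=2N^{1/(\gamma+1)}$. Collect them in a vector $Z(x)\in\mathbb R^D$.

Suppose that $|Y_i|\le1$, and replace $Y_i$ by a random sign $S_i$ with mean $Y_i$. Let $\tau=N^{-\gamma/(\gamma+1)}$. Let $F(v)=v$ for $v\ge\tau$, and $F(v)=\tau e^{v/\tau-1}$ for $v<\tau$. For $y=\pm1$, let $\hat\psi_y$ minimize

$$\int F(\psi^TZ)\,\bar r-\frac1N\sum_{i:\,S_i=y}\log F\big(\psi^TZ(\mathcal X_i)\big)\quad\text{subject to}\quad\int(\psi^TZ)^2\,\bar r\le N^2.\tag{3}$$

This program is convex, because $F$ is convex and $\log F$ is concave. Its integrals do not involve the data. The Basis-Ratio estimator is

$$\hat f(x)=\frac{F(\hat\psi_1^TZ(x))-F(\hat\psi_{-1}^TZ(x))}{F(\hat\psi_1^TZ(x))+F(\hat\psi_{-1}^TZ(x))}.$$

### 3.1 Evaluation Computational Complexity

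To compute $Z(x)$, multiply the factors of (2) one at a time and discard monomials of weight above $T$. A retained monomial has degree at most $\log_2T$, so this takes $O(nD\log T)$ operations. Evaluating the $r_w$ takes $e^{Cm}$ more. The Appendix shows that $D\le e^{C_\delta m}N^{1/(\gamma+1)+\delta}$ for every $\delta>0$. The cost of a prediction obeys a bound of the same form.

## 4 Theory

### 4.1 Assumptions

**A.1** *Sobolev Input Distributions.* $\Phi$ is any probability measure on one of the following classes.

- Case I: the class $\mathcal I$. Put $s=\gamma/(\gamma+1)$.
- Case II: the class $\{p\in\mathcal I: b\le p\le1/b\}$, where $0<b<1$. Put $s=2\gamma/(2\gamma+1)$.

For the lower bound, $A$ exceeds a constant that depends on $l$, the $\nu_i$ and the $\gamma_i$.

**A.2** *Arbitrary Mapping.* $f$ is measurable. Given $P$, the noise has mean zero and is independent of $\mathcal X$, and $\mathbb E[Y^2\mid P]\le1$. After scaling, this covers any bounded $f$ and any noise of bounded variance.

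**A.3** *Input Sample Set Sizes.* All sets have $n$ points.

Let $R(N,n)$ be the minimax regret under these assumptions. In both cases put $m=\lceil n^{1-s}\rceil$ and $\eta=m^{-\gamma}$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the input class and on the auxiliary exponents in use.

### 4.2 Convergence Rate

**Theorem 4.1.** *In both cases, for all $N,n\ge1$,*

$$c\min\Big\{1,\Big(\frac{e^{c\,n^{1-s}}}N\Big)^s\Big\}\ \le\ R(N,n)\ \le\ \min\Big\{1,\Big(\frac{e^{C\,n^{1-s}}}N\Big)^s\Big\}.$$

*The lower bound holds already for noiseless responses in $\{-1,1\}$.*

In particular, $R(N,n)\asymp N^{-s}$ for each fixed $n$. The largest set size at which every Bayes predictor can be learned has order $(\log N)^{\gamma+1}$ in Case I and $(\log N)^{2\gamma+1}$ in Case II.

**Theorem 4.2.** *In Case I with $|Y|\le1$, the Basis-Ratio estimator has regret at most $e^{C_\delta m}N^{-\gamma/(\gamma+1)+\delta}$ for every $\delta>0$.*

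Theorem 4.2 is proved in the Appendix. The upper bound of Theorem 4.1 takes three steps. First, we reduce the problem to covering the class of mixtures

$$\mathcal M_n=\Big\{\int p^{\otimes n}\,d\Phi(p)\Big\}.$$

Second, we bound the entropy of a convex hull of kernel features. The kernel is $\exp\langle u,u'\rangle$, which is the RBF kernel up to normalization. Third, we show that $\mathcal M_n$ is locally a contracted copy of such a hull. In this sense, the structure that [1] assumes for $f$ holds automatically for the numerator and denominator of $f_n$.

Write $h^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$ for nonnegative functions. For densities, $h(\pi q,\pi'q')\le|\sqrt\pi-\sqrt{\pi'}|+h(q,q')$ when $\pi,\pi'\in[0,1]$. Hence, if a class $\mathcal M$ of densities has $H(\varepsilon,\mathcal M,h)\le K\varepsilon^{-t}$ for all $\varepsilon$, with $K\ge1$, then

$$H\big(\varepsilon,\{\pi q:0\le\pi\le1,\ q\in\mathcal M\},h\big)\le CK\varepsilon^{-t}.\tag{4}$$

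**Lemma 4.3.** *If $H(\varepsilon,\mathcal M_n,h)\le K\varepsilon^{-t}$ for all $\varepsilon>0$, with $K\ge1$, then $R(N,n)\le C_t(K/N)^{2/(2+t)}$.*

*Proof.* Round $Y$ at random to one of its two neighbors in $\{\pm1,\pm2,\pm4,\dots\}$, preserving its mean, and call the result $S$. Then $S^2\le1+4Y^2$. So $\mathbb E[S\mid\mathcal X]=f_n(\mathcal X)$ and $\mathbb E[S^2\mid\mathcal X]\le5$.

For $\rho(x,y)\ge0$ put $f_\rho(x)=\sum_yy\rho(x,y)/\sum_y\rho(x,y)$, with $0/0=0$. If $\rho$ and $\rho'$ both have conditional second moments at most $5$, then

$$\int(f_\rho-f_{\rho'})^2(x)\sum_y\rho(x,y)\,dx\le80\,h^2(\rho,\rho').\tag{5}$$

To see this, fix $x$. Let $u=\sqrt{\rho(x,\cdot)}$ and $u'=\sqrt{\rho'(x,\cdot)}$, and let $e,e'$ be their normalizations in $\ell_2$. By Cauchy–Schwarz,

$$|f_\rho-f_{\rho'}|=\Big|\sum_yy(e_y+e_y')(e_y-e_y')\Big|\le2\sqrt5\,\|e-e'\|\le4\sqrt5\,\frac{\|u-u'\|}{\|u\|}.$$

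The cases $u=0$ and $u'=0$ are immediate. Squaring and integrating gives (5).

The joint density of $(\mathcal X,S)$ is $\rho(\cdot,y)=\pi_yq_y$, where $q_y\in\mathcal M_n$ and $\pi_y\le5/y^2$. By (4) and scaling, covering this component at radius $\varepsilon|y|^{-1/2}$ costs entropy $CK(\varepsilon|y|^{1/2})^{-t}$. Summing over $y$, the class of joint densities has entropy at most $CK\varepsilon^{-t}$.

We now use Birgé's theorem [16]. Given a finite set $\mathcal Q$ of densities and $N$ independent draws from any density $\rho$, there is an estimator $\hat\rho\in\mathcal Q$ with

$$\mathbb Eh^2(\rho,\hat\rho)\le C\Big(\min_{\rho'\in\mathcal Q}h^2(\rho,\rho')+\frac{1+\log|\mathcal Q|}N\Big).$$

Apply it to an $\varepsilon$-net inside the class, with $\varepsilon=(K/N)^{1/(2+t)}$. Then (5) bounds the regret of $f_{\hat\rho}$. ∎

**Lemma 4.4.** *Let $\mathcal U$ be a subset of a Hilbert space, and let $m\ge1$ be any integer. Suppose that subspaces $\{0\}=V_0\subset V_1\subset\cdots$ satisfy*

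$$\dim V_j\le m2^j,\qquad \operatorname{dist}(u,V_j)^2\le m4^{-j\gamma}\quad(u\in\mathcal U,\ j\ge0).$$

*Let $e$ be a feature map with $\langle e(u),e(u')\rangle=\exp\langle u,u'\rangle$. Then, for all $\varepsilon>0$, the closed convex hull of $e(\mathcal U)$ has entropy at most $e^{Cm}\varepsilon^{-1/\gamma}$, where $C=C(\gamma)$.*

*Proof.* For $j\ge1$ let $u_j$ be the projection of $u$ on $V_j\ominus V_{j-1}$. Then $u=\sum_ju_j$ and $\|u_j\|^2\le m4^{-(j-1)\gamma}$. Feature maps with the same kernel are isometric, so we may take

$$e(u)=\bigoplus_ke_k(u),\qquad e_k(u)=\bigotimes_j\frac{u_j^{\otimes k_j}}{\sqrt{k_j!}}.$$

Here $k=(k_1,k_2,\dots)$ runs over finitely supported sequences of nonnegative integers. The vectors $e_k(u)$ have norm at most $\lambda_k$ and span a space of dimension at most $d_k$, where

$$\lambda_k^2=\prod_j\frac{(m4^{-(j-1)\gamma})^{k_j}}{k_j!},\qquad d_k=\prod_j\binom{m2^j+k_j-1}{k_j}.$$

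Put $|k|=\sum_jk_j$ and $\omega_k=2^{\sum_jjk_j}$. For every $\theta\in(0,1)$,

$$\lambda_k\le e^{C_\theta m}\omega_k^{-\gamma(1-\theta)},\qquad d_k\le e^{C_\theta m}\omega_k^{1+\theta},\qquad\sum_k\omega_k^{-\theta}<\infty.\tag{6}$$

The first bound follows from $y^i/i!\le x^ie^{y/x}$ with $x=4^{-j\gamma(1-\theta)}$. The second follows from $\binom{D+i-1}{i}\le z^{-i}(1-z)^{-D}$ with $z=2^{-j(1+\theta)}$. The sum equals $\prod_j(1-2^{-j\theta})^{-1}$.

Fix $\theta=\min\{1/8,1/(32\gamma)\}$. Let $B_k$ be the closed convex hull of $e_k(\mathcal U)$. It suffices to cover the orthogonal product of the $B_k$, and $B_0$ is a single point.

*One block.* Let $k\ne0$, and let $J$ be its largest index with $k_J>0$. For $0<\delta<1$, a volume argument gives

$$H(\delta\lambda_k,B_k)\le d_k\log(3/\delta).$$

Maurey's sampling argument gives a second bound. Every convex combination is within $\delta\lambda_k/2$ of an average of $\lceil4/\delta^2\rceil$ vectors $e_k(u)$. Round each $u_j$, $j\le J$, to a net of its ball with relative radius $\delta/(2|k|)$. This moves $e_k(u)$ by at most $\delta\lambda_k/2$. Therefore

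$$H(\delta\lambda_k,B_k)\le5\delta^{-2}m2^J\log(6|k|/\delta).$$

Let $k'$ be $k$ with $k_J$ lowered by one. Then $d_k\le m2^Jd_{k'}$ and $\lambda_k\le2^{-J\gamma}\bar\lambda$, where $\bar\lambda=2^\gamma\sqrt m\,\lambda_{k'}$. Take the geometric mean of the two entropy bounds, with weights $1-4\theta$ and $4\theta$. Since $8\theta\le1/(4\gamma)$,

$$H(\delta\lambda_k,B_k)\le G\,2^J\delta^{-1/(2\gamma)},\qquad G=Cm(|k'|+1)\,d_{k'}^{\,1-4\theta}.$$

The entropy is zero for $\delta\ge1$. Hence, for all $\xi>0$,

$$H(\xi,B_k)\le G\,2^{J/2}(\bar\lambda/\xi)^{1/(2\gamma)}.\tag{7}$$

*Blocks with the same $k'$.* These blocks are indexed by $J$, and they share $G$ and $\bar\lambda$. Fix $\xi>0$ and put $x_J=2^J(\xi/\bar\lambda)^{1/\gamma}$.

If $x_J\ge1$, one ball of radius $\xi x_J^{-\gamma}$ covers the block. If $x_J<1$, cover it at radius $\xi x_J^{\gamma/2}$. By (7), this costs at most $G(\bar\lambda/\xi)^{1/\gamma}x_J^{1/4}$.

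The squared radii and the costs form geometric series. So the product of these blocks is covered at radius $C\xi$, at cost

$$CG\,\bar\lambda^{1/\gamma}\xi^{-1/\gamma}\le e^{Cm}\,\omega_{k'}^{\,\theta+(1+\theta)(1-4\theta)-(1-\theta)}\,\xi^{-1/\gamma}\le e^{Cm}\omega_{k'}^{-\theta}\,\xi^{-1/\gamma}.$$

Here we used (6) and $|k'|+1\le C\omega_{k'}^\theta$.

*All blocks.* For the group $k'$ choose $\xi=\varepsilon\omega_{k'}^{-\gamma\theta/2}$. By the summability in (6), the total radius is at most $C\varepsilon$ and the total cost is at most $e^{Cm}\varepsilon^{-1/\gamma}$. ∎

**Lemma 4.5.** *For all $\varepsilon>0$, $H(\varepsilon,\mathcal M_n,h)\le e^{Cm}\varepsilon^{-t}$, where $t=2/\gamma$ in Case I and $t=1/\gamma$ in Case II.*

*Proof.* By (1), the input class splits into $L\le e^{Cm}$ Borel cells, each within $L_2$ distance $\eta$ of a center $p_w$ in the class. Every mixture is a weighted sum of mixtures over the cells. Nonnegative functions satisfy

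$$h^2\Big(\sum_wg_w,\sum_wg_w'\Big)\le\sum_wh^2(g_w,g_w').$$

Using (4) at radius $\varepsilon/\sqrt L$, it therefore suffices to prove the bound for the mixtures $\mathcal M$ over one cell.

For a positive density $r$, write $\|g\|_r^2=\int g^2/r$. We use the same notation for functions of $n$ points, with weight $1/r^{\otimes n}$. Suppose that

$$r\ge\beta,\qquad\|r-p_w\|_2\le C\eta,\qquad n\eta^2/\beta\le Cm.\tag{8}$$

For $p$ in the cell put $u=\sqrt n(p-r)$. Since $\int u=0$,

$$\langle p^{\otimes n},p'^{\otimes n}\rangle_r=\Big(1+\frac{\langle u,u'\rangle_r}n\Big)^n=\sum_i\binom nin^{-i}\langle u,u'\rangle_r^i.$$

Each power of the inner product is a positive semidefinite kernel, and $\binom nin^{-i}\le1/i!$. So $e(u)\mapsto p^{\otimes n}$ extends to a linear contraction.

For $j\ge1$ take $V_j=\operatorname{span}(r,1,\varphi_1,\dots,\varphi_{m2^j})$. By (1) and (8), Lemma 4.4 applies with a constant multiple of $m$ in place of $m$. Thus

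$$H(\varepsilon,\mathcal M,\|\cdot\|_r)\le e^{Cm}\varepsilon^{-1/\gamma}.\tag{9}$$

*Case I.* The density $r=(1-\eta)p_w+\eta$ satisfies (8) with $\beta=\eta$. The claim follows from $h^2(q,q')\le\|q-q'\|_1\le\|q-q'\|_r$.

*Case II.* Here we adapt $r$ to the mixture $q=\int p^{\otimes n}d\Phi$. Let

$$g_0=\exp\int\log p\,d\Phi,\qquad g=g_0\Big/\int g_0 .$$

Jensen's inequality gives $q\ge g_0^{\otimes n}$ and $\int g_0\le1$. It also gives

$$\log\int g_0\ge\int p_w\log\frac{g_0}{p_w}=-\int\mathrm{KL}(p_w\|p)\,d\Phi(p)\ge-\eta^2/b.$$

Since $n\eta^2\le m$, we obtain

$$q\ge\kappa\,g^{\otimes n},\qquad\kappa=e^{-m/b}.\tag{10}$$

Moreover, $b\le g\le b^{-2}$ and $\|\log g-\log p_w\|_2\le2\eta/b$. So every such $g$ satisfies (8) with $\beta=b$.

The functions $\log p$ lie in a fixed Sobolev ellipsoid (see the Appendix). By convexity, so do the functions $\log g_0$. By (1), the set of all possible $g$ therefore contains an $h$-net of radius $\varepsilon/\sqrt n$ and log-cardinality at most $C(\sqrt n/\varepsilon)^{1/\gamma}$.

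For each $r$ in this net, take a net inside $\mathcal M$ of $\|\cdot\|_r$-radius $\varepsilon\sqrt\kappa$. By (9), the union of these nets has log-cardinality at most $e^{Cm}\varepsilon^{-1/\gamma}$.

Given $q$, choose $r$ near its $g$, and then $q'$ near $q$ in the net for $r$. At points where $\max(q,q')\ge\kappa r^{\otimes n}/4$,

$$(\sqrt q-\sqrt{q'})^2\le\frac{4(q-q')^2}{\kappa\,r^{\otimes n}}.$$

At all other points, (10) forces $g^{\otimes n}<r^{\otimes n}/4$, and so

$$(\sqrt q-\sqrt{q'})^2\le r^{\otimes n}/4\le\big(\sqrt{r^{\otimes n}}-\sqrt{g^{\otimes n}}\big)^2.$$

Integrating gives $h^2(q,q')\le4\varepsilon^2+nh^2(g,r)\le5\varepsilon^2$. ∎

In both cases $2/(2+t)=s$. The estimator $\hat f=0$ has regret at most $1$. Lemmas 4.3 and 4.5 thus give the upper bound of Theorem 4.1.

### 4.3 Lower Bound

We build $e^{cm}$ densities that a single set can tell apart, and attach a separate estimation problem to each.

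Fix disjoint closed cubes $G_1,G_2\subset(0,1)^l$. For an integer $M\ge1$, cut a cube into $\lceil M^{\gamma/\gamma_i}\rceil$ equal slices along each axis $i$. This gives between $M$ and $2^lM$ boxes. In box $k$ put a rescaled copy $\phi_k$ of a fixed nonzero smooth, compactly supported function with mean zero and $|\phi|\le1$. Any sum $\sum_k\pm\phi_k$ has Sobolev norm at most $CM^\gamma$ (see the Appendix).

We use resolution $m$ on $G_1$ and resolution $M$, chosen below, on $G_2$. Put $t_1=c_0m^{-\gamma}$ and $t_2=c_0M^{-\gamma}$. Let $\beta_i=2t_i$ in Case I and $\beta_i=1$ in Case II. In both cases,

$$nt_1^2/\beta_1\asymp m,\qquad t_2^2/\beta_2\asymp M^{-s/(1-s)}.\tag{11}$$

Take a smooth density $p^0$ that equals $\beta_i$ on $G_i$. In Case II, let $p^0=1$. In Case I, let $p^0=\beta_1\chi_1+\beta_2\chi_2+\beta_0\chi_0$. Here the $\chi_i$ are fixed smooth cutoffs with disjoint supports, $\chi_i=1$ on $G_i$ for $i=1,2$, and $\beta_0$ normalizes the density. For $A$ large and $c_0$ small, all the densities below lie in the input class.

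*Distinguishable densities.* On $G_1$, let $p_w=p^0+t_1\sum_k\pm\phi_k$, with signs from a Varshamov–Gilbert code [17]. For length $m'\ge8$, this code has at least $2^{m'/8}$ words at mutual distance at least $m'/8$. By (11), $h^2(p_w,p_{w'})\ge cm/n$ for $w\ne w'$. For $n\ge2$ it follows that

$$\Big(\int\sqrt{p_wp_{w'}}\Big)^{n-1}\le e^{-c_1m},$$

where we may take $c_1\le(\log2)/8$. Keep $L=\max\{1,\lfloor e^{c_1m}/16\rfloor\}$ words. No code is needed when $L=1$.

Say that $w$ *wins* on a sample if its likelihood exceeds the sum of all the other likelihoods. Apply Markov's inequality to the sum of the square roots of the likelihood ratios. It shows that $w$ wins on $n-1$ draws from $p_w$ with probability at least $15/16$.

*The range $N\le L/2$.* Let $P=p_w$ with $w$ uniform, and let $f(p_w)$ be independent uniform signs. The Bayes risk is at most $4/16$, by predicting the label of the winner. With probability at least $1/2$, the test index does not occur in training, and its label is then independent of all observations. So every estimator has average risk at least $1/2$, and $R(N,n)\ge1/4$.

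*The range $N>L/2$.* Take $M=\lceil C_1n(N/L)^{1-s}\rceil$ with $C_1$ large, and put $\zeta=t_2/(4n\beta_2)\le1/(4n)$. From now on $\phi_k$ denotes the bumps on $G_2$. Given signs $\sigma=(\sigma_{wk})$, draw $w$ and $Y\in\{\pm1\}$ uniformly and independently, and let

$$p=p_w\Big(1+Y\zeta\sum_k\sigma_{wk}\phi_k\Big).$$

For fixed $\sigma$, the response is a function of $p$. The joint density of $(\mathcal X,Y)$ is

$$\rho_\sigma(x,y)=\frac1{2L}\sum_wp_w^{\otimes n}(x)\prod_{i=1}^n\Big(1+y\zeta\sum_k\sigma_{wk}\phi_k(x_i)\Big).$$

Any product of at most $n$ of the last factors lies in $[3/4,4/3]$. Hence $\frac38\bar q\le\rho_\sigma\le\frac23\bar q$, where $\bar q=L^{-1}\sum_wp_w^{\otimes n}$.

Let $E_{wk}$ be the set of $x$ such that $x_1$ is the only point in box $k$ and $w$ wins on $x_2,\dots,x_n$. These sets are disjoint. All the $p_w$ agree on $G_2$, so $p_w^{\otimes n}\ge L\bar q/2$ on $E_{wk}$.

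Let $\sigma'$ be $\sigma$ with $\sigma_{wk}$ flipped. On $E_{wk}$, the flip moves $\rho_\sigma(x,1)$ and $\rho_\sigma(x,-1)$ in opposite directions, each by at least $\frac38\zeta|\phi_k(x_1)|\bar q(x)$. On the square $[\frac38\bar q,\frac23\bar q]^2$, the two partial derivatives of $(u-v)/(u+v)$ have opposite signs and size at least $c/\bar q$. So the Bayes predictors satisfy $|f_{\rho_\sigma}-f_{\rho_{\sigma'}}|\ge c\zeta|\phi_k(x_1)|$ on $E_{wk}$.

Under $p_w$, the conditions on $x_2,\dots,x_n$ hold with probability at least $15/16-n/M\ge1/2$. Therefore

$$\int_{E_{wk}}(f_{\rho_\sigma}-f_{\rho_{\sigma'}})^2\,\bar q\ \ge\ \frac{c\,\beta_2\zeta^2}{LM}.\tag{12}$$

On the other hand, the convexity of $h^2$, its subadditivity over products, and (11) give

$$Nh^2(\rho_\sigma,\rho_{\sigma'})\le\frac{CNn\beta_2\zeta^2}{LM}\le C\,\frac NL\,M^{-1/(1-s)}\le\frac14.$$

The two laws of the training data are thus within total variation $1/2$.

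We finish with Assouad's argument. The regret is at least

$$\frac34\sum_{w,k}\mathbb E\int_{E_{wk}}(\hat f-f_{\rho_\sigma})^2\,\bar q .$$

Average over $\sigma$, and in the term $(w,k)$ pair $\sigma$ with $\sigma'$. For every $\hat f$, the two integrals in a pair sum to at least half the left side of (12). The two training laws share mass at least $1/2$, and there are at least $LM$ terms. Hence

$$R(N,n)\ge c\,\beta_2\zeta^2\ge c\,n^{-C}(L/N)^s.$$

Since $L\ge e^{c_1m}/32$ and $m\ge n^{1-s}$, the factor $n^{-C}$ is absorbed by halving $c_1$ and decreasing $c$. This completes the proof of Theorem 4.1. ∎

### 4.4 Other Input Classes

Lemma 4.4 also removes the dependence on the number of components, and the logarithm, from the bound of [8, Theorem 2.6].

**Corollary 4.6.** *Consider all mixtures, finite or infinite, of products $\prod_{i=1}^dp_i(x_i)$ of $A$-Lipschitz densities on $[0,1]$. This class can be estimated from $N$ draws with expected $L_1$ error at most $e^{Cd}N^{-1/3}$, where $C=C(A)$.*

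*Proof.* Put $u=(p_1-1,\dots,p_d-1)\in L_2^d$. Histograms with $2^j$ bins verify the hypothesis of Lemma 4.4 with $\gamma=1$ and $m=\lceil Cd\rceil$. The products have kernel $\prod_i(1+\langle u_i,u_i'\rangle)$, which consists of some of the terms in the expansion of $\prod_i\exp\langle u_i,u_i'\rangle$. As in (9), the class has $L_2$ entropy, and hence $L_1$ entropy, at most $e^{Cd}/\varepsilon$. The minimum distance estimate on an $\varepsilon$-net of log-cardinality $H$ has expected error at most $3\varepsilon+C\sqrt{(1+H)/N}$ [18]. Take $\varepsilon=N^{-1/3}$. ∎

This is consistent with the rank-dependent lower bound of [9], whose components need only be smooth on their supports.

Next we show that the exponent is independent of $n$ without any smoothness assumption.

**Theorem 4.7.** *Replace the class in A.1 by any Borel class $\mathcal J$ of densities with $b\le p\le1/b$. Suppose that $H(\varepsilon,\operatorname{conv}\mathcal J,L_2)=\varepsilon^{-1/\gamma+o(1)}$ for some $\gamma>0$. Then, for every fixed $n$,*

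$$R(N,n)=N^{-2\gamma/(2\gamma+1)+o(1)}.$$

For example, monotone densities on $[0,1]$ with these bounds have $\gamma=1$, although their linear approximation error decays only like $D^{-1/2}$.

*Proof.* Constants may now depend on $n$. We first show that

$$H(\varepsilon,\mathcal M_n,L_2)=\varepsilon^{-1/\gamma+o(1)}.\tag{13}$$

Taking a marginal is an $L_2$ contraction whose image contains $\operatorname{conv}\mathcal J$. This gives the lower bound in (13).

Suppose that $\gamma\le1/2$. The set $\{p^{\otimes n}\}$ has entropy $O(\varepsilon^{-t})$ for every $t>1/\gamma\ge2$. In a Hilbert space, such a bound with $t>2$ passes to the convex hull [19].

Suppose that $\gamma>1/2$. Let $W(B)=\mathbb E\sup_{u\in B}|\langle g,u\rangle|$ be the Gaussian width, where $g$ is an isonormal process. We use the following consequence of Pisier's theorem [20, Theorem 9.1]. If a convex set has entropy $O(\varepsilon^{-1/\gamma'})$ with $\gamma'>1/2$, then for every $D\ge1$ there is a subspace $V$, of dimension at most $D$, such that the projection of the set on $V^\perp$ has width $O(D^{1/2-\gamma'}\log2D)$.

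Fix $0<\beta<\gamma-1/2$. Apply this to $\operatorname{conv}\mathcal J$ at dyadic values of $D$, make the subspaces nested, and take their orthogonal differences. We obtain $\mathcal J\subset\sum_{j\ge0}K_j$. The $K_j$ lie in orthogonal spaces of dimension $O(2^j)$, and $W(K_j)\le C2^{-j\beta}$.

The radius of a set is at most a constant times its width. So Chevet's inequality [21] gives $W(B\otimes B')\le CW(B)W(B')$ for sets of elementary tensors. Therefore

$$W(K_{j_1}\otimes\dots\otimes K_{j_n})\le C2^{-\beta(j_1+\dots+j_n)}.$$

The blocks with $\sum_ij_i\le J$ span a space of dimension at most $CJ^n2^J$. The other blocks have total width at most $CJ^n2^{-\beta J}$, and taking convex hulls does not change the width. Sudakov's inequality $H(\varepsilon,B)\le CW(B)^2/\varepsilon^2$ [21] now gives

$$H(2\varepsilon,\mathcal M_n,L_2)\le CJ^n2^J\log(C/\varepsilon)+CJ^{2n}4^{-\beta J}\varepsilon^{-2}.$$

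Take $2^J\asymp\varepsilon^{-2/(2\beta+1)}$ and let $\beta\uparrow\gamma-1/2$. This proves (13).

Densities in $\mathcal M_n$ take values in $[b^n,b^{-n}]$. So $h^2$, KL divergence and squared $L_2$ distance are comparable on $\mathcal M_n$, and Lemma 4.3 gives the upper bound.

For the lower bound, let $Y$ be a uniform sign. Let $\mathcal X$ have an unknown density $q\in\mathcal M_n$ when $Y=1$, and a fixed density $q_0\in\mathcal M_n$ when $Y=-1$. Then $f_n=(q-q_0)/(q+q_0)$, which is bi-Lipschitz in $q$ for the $L_2$ norm.

We follow Yang and Barron [22]. Under any prior on $q$, and for any $\xi>0$, the mutual information between $q$ and the training data is at most $H(\xi,\mathcal M_n,L_2)+CN\xi^2$. For $\xi=N^{-\gamma/(2\gamma+1)}$ this is $N^{1/(2\gamma+1)+o(1)}$. By (13), for each $\delta>0$ there is a $\xi N^{-\delta}$-packing whose log-cardinality is of larger order. Fano's inequality gives $R(N,n)\ge c\,\xi^2N^{-2\delta}$ for large $N$. ∎

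## 5 Conclusion

Regularity of the input densities alone is enough to learn the Bayes predictor of any bounded mapping at a polynomial rate. For Sobolev inputs we found the exact rate in $N$, together with the order of the logarithm of the price paid for larger sets. That price is stretched exponential and cannot be avoided. So structural assumptions such as those of [1] remain necessary when $n$ exceeds a power of $\log N$.

The log-free rate is attained here by selection from a net. The convex estimator loses a factor $N^\delta$, is analyzed for Case I with bounded responses, and assumes that (3) is solved exactly. Removing these restrictions, and matching the constants $c$ and $C$ in the exponential, remain open.

## Appendix

### Details on Theorem 4.2

Let $\theta>0$ be small in terms of $\delta$. Constants may depend on $\theta$. The regret never exceeds $4$, so we may assume $N\ge e^{C_1m}$ for a large constant $C_1$.

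*Number of features.* At most $d_k$ monomials have degree $k_j$ in the level-$j$ variables for every $j$, and they all have weight $\omega_k$. By (6),

$$D\le L\sum_{\omega_k\le T}d_k\le e^{Cm}T^{1+2\theta}.$$

*Approximation.* Let $p\in\mathcal I$ with $\|p-p_w\|_2\le\eta$, and split $p-r_w=\sum_jg_j$ by level. Each $g_j$ has mean zero. Since $r_w\in\mathcal I$, (1) gives $\|g_j\|_2\le C\eta2^{-j\gamma}$. Expand

$$\Big(r_w+\sum_j\zeta_jg_j\Big)^{\otimes n}=\sum_kQ_k\prod_j\zeta_j^{k_j}.$$

For complex $\zeta_j$ with $|\zeta_j|\le2^{j\gamma(1-\theta)}$, the squared $\|\cdot\|_{r_w}$-norm of the left side is

$$\Big(1+\Big\|\sum_j\zeta_jg_j\Big\|_{r_w}^2\Big)^n\le e^{Cn\eta}\le e^{Cm}.$$

Cauchy's estimate gives $\|Q_k\|_{r_w}\le e^{Cm}\omega_k^{-\gamma(1-\theta)}$. Setting all $\zeta_j=1$ and using (6),

$$\Big\|p^{\otimes n}-\sum_{\omega_k\le T}Q_k\Big\|_{r_w}\le e^{Cm}T^{-\gamma(1-2\theta)}.$$

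When $\omega_k\le T$, the function $Q_k/\bar r$ is a linear combination of the features.

Let $\mu$ be the product of $\bar r\,dx$ and counting measure on $\{\pm1\}$. Let $\rho$ now be the $\mu$-density of $(\mathcal X,S)$. We have $\bar r\ge r_w^{\otimes n}/L$, and distance to a subspace is a convex function. So there is a function $v^*(x,y)=\psi_y^TZ(x)$ with

$$\|\rho-v^*\|_{L_2(\mu)}\le e^{Cm}T^{-\gamma(1-2\theta)}.\tag{14}$$

Both $\rho$ and $v^*$ have $L_2(\mu)$ norm at most $e^{Cm}\le N$. In particular, $v^*$ is feasible in (3).

*The value at $v^*$.* Up to a term that does not depend on $v$, the sum of the two objectives in (3) is

$$\Delta(v)=\int F(v)\,d\mu-1-\frac1N\sum_i\log\frac{F(v)}\rho(\mathcal X_i,S_i).$$

Its expectation is $\int\ell(\rho,v)\,d\mu$, where $\ell(\rho,v)=\rho\log(\rho/F(v))-\rho+F(v)$.

If $v\ge\tau$, then $\log x\le x-1$ gives $\ell\le(\rho-v)^2/v$. If $v<\tau$, then

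$$\ell=\rho\log(\rho/\tau)-\rho v/\tau+F(v)\le\rho(\rho-v)/\tau+\tau,$$

and $\rho\le|\rho-v|+\tau$. In both cases $\ell\le2(\rho-v)^2/\tau+2\tau$. With $\tau=N^{-s}$ and $T^{-\gamma}\le N^{-s}$, (14) gives

$$\mathbb E\Delta(v^*)\le e^{Cm}N^{-s+\delta}.\tag{15}$$

*Estimation.* For fixed $v$,

$$\int\sqrt{\rho F(v)}\,d\mu=1+\tfrac12\Big(\int F(v)\,d\mu-1-h^2(\rho,F(v))\Big).$$

Together with $1+x\le e^x$, this gives $\mathbb E\exp\{\frac N2[h^2(\rho,F(v))-\Delta(v)]\}\le1$. So for any finite set $\mathcal V$,

$$\mathbb E\max_{v\in\mathcal V}\big[h^2(\rho,F(v))-\Delta(v)\big]\le\frac{2\log|\mathcal V|}N.\tag{16}$$

Let $\mathcal V$ be a net of the feasible set, of $L_2(\mu)$-radius $\tau^2/(N\sqrt{2D})$. Then $\log|\mathcal V|\le CD\log(ND)$.

Let $\Gamma^2$ be the sum of squares of an orthonormal basis for the span of the feasible set. Functions in this span satisfy $|v|\le\|v\|_{L_2(\mu)}\Gamma$ pointwise. By Cauchy–Schwarz, $\mathbb E\Gamma(\mathcal X,S)\le N\sqrt{2D}$.

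The function $F$ is $1$-Lipschitz, and $\log F$ is $1/\tau$-Lipschitz. So the net point $v'$ nearest to the minimizer $\hat v$ satisfies

$$\mathbb E|\Delta(\hat v)-\Delta(v')|\le C\tau,\qquad h^2(F(\hat v),F(v'))\le C\tau.$$

Since $\Delta(\hat v)\le\Delta(v^*)$, (15) and (16) give

$$\mathbb Eh^2(\rho,F(\hat v))\le C\Big(\mathbb E\Delta(v^*)+\tau+\frac{D\log(ND)}N\Big)\le e^{Cm}N^{-s+\delta}.$$

Hellinger distance does not depend on the dominating measure, and (5) does not require $\rho'$ to be normalized. Applying (5) proves the theorem. ∎

### Sobolev Details

By Parseval's identity, $\sum_\alpha|\alpha_i|^{2\gamma_i}a_\alpha(p)^2$ is the squared $H^{\gamma_i}$ seminorm of $p$ in the variable $x_i$, integrated over the other variables.

*Logarithms.* We use the Moser composition estimate [23, Section 2.8], which passes to the circle by localization. For $t>0$ and smooth $\Psi$, it states that

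$$\|\Psi(u)\|_{H^t}\le C(1+\|u\|_{H^t}),$$

where $C$ depends only on $t$, $\Psi$ and a bound on $\|u\|_\infty$. Choose $\Psi$ equal to $\log$ on $[b,1/b]$. Apply the estimate in each variable, square it, and integrate over the other variables. In Case II this places every $\log p$ in one fixed ellipsoid with the weights $\kappa_\alpha$.

*Bumps.* Let $g=\sum_k\pm\phi_k$ at resolution $M$, and let $r\ge\gamma_i$ be an integer. The supports are disjoint, so $\|g\|_2\le1$ and $\|\partial_i^rg\|_2\le CM^{r\gamma/\gamma_i}$. Hölder's inequality gives

$$\Big(\sum_\alpha|\alpha_i|^{2\gamma_i}a_\alpha(g)^2\Big)^{1/2}\le C\|g\|_2^{1-\gamma_i/r}\|\partial_i^rg\|_2^{\gamma_i/r}\le CM^\gamma .$$
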